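# Non-Convergence of Control-Variate Momentum Methods for Training ReLU Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbor sampling with the control variate estimator (CVE) is a standard way to train graph convolutional networks (GCNs) on large graphs. Its guarantees for SGD and Adam-type methods assume a smooth objective, although GCNs are usually built with ReLU. We ask whether the CVE still removes the sampling bias for ReLU, and find that the answer depends on the depth. With two layers and decreasing stepsizes, bounded iterates almost surely accumulate only at stationary points. At every depth of three or more, and for every positive weight decay, we construct a classification problem on which the iterates leave a strict local minimizer and then remain in a compact set without stationary points. The construction applies to SGD, Heavy-Ball SGD, AMSGrad and AdaGrad, and to every batch size. The failure occurs on an open set of features and initial weights, with probability tending to one as the stepsize tends to zero.

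## 1 Introduction

A GCN [1] computes the representation of a node from those of its neighbors, so the cost of an exact minibatch gradient grows quickly with the depth. Sampling a few neighbors lowers this cost but biases the gradient. The CVE of Chen, Zhu and Song [2] stores old representations and applies sampling only to their changes. Noel, Mancino-Ball and Xu [3] combine it with momentum and adaptive stepsizes and obtain an $O(1/\sqrt T)$ rate. Their analysis rests on a gradient bias of the order of the stepsize.

Both papers assume a smooth training loss. This excludes ReLU, the activation that [3] gives as its example. For ordinary minibatch SGD the exclusion is harmless in the limit, since bounded iterates still approach the stationary set [4, 5]. One might expect the same of the CVE, whose forward pass becomes exact as the stepsize vanishes. We show that this expectation is false.

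### 1.1 Contributions

Our main result, Theorem 1, is a counterexample at every depth $K\ge3$ for the four optimizers analyzed in [3]. The forward error tends to zero, but the gradient bias does not, even on average over time. The cause is that one neighbor sample decides both whether a ReLU unit is open and which neighbors receive its gradient. Neither random initialization near the minimizer nor a small perturbation of the features removes the failure.

Theorem 2 shows that the depth cannot be lowered. Two-layer networks, the only ones in the experiments of [3], do converge. That theorem follows from standard tools, and we include it to locate the threshold.

### 1.2 Notation

The symbol $\odot$ denotes the entrywise product. Squares, roots, quotients and inequalities of arrays are also entrywise, and $\|\cdot\|$ is the Euclidean norm of an array. We write $\sigma(x)=\max(x,0)$. Its subdifferential $\partial\sigma(x)$ is $\{0\}$, $[0,1]$ or $\{1\}$ when $x$ is negative, zero or positive, respectively.

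### 1.3 Outline

Section 2 states the problem and the algorithm, and Section 3 discusses earlier work. Section 4 gives the results and Section 5 concludes. The two theorems are proved in Appendix A.

## 2 Formulation of GCN Training and the Algorithm

Consider an undirected graph with feature matrix $\mathbf X$ and labeled nodes $\mathcal V_{\mathcal L}$. Let $\mathcal N_v$ consist of $v$ and its neighbors. The normalized adjacency matrix has entries $\mathbf P[v,u]=(|\mathcal N_v||\mathcal N_u|)^{-1/2}$ for $u\in\mathcal N_v$, and zero otherwise. A $K$-layer ReLU GCN sets $\mathbf H^{(0)}=\mathbf X$ and
$$\mathbf Z^{(k+1)}=\mathbf P\mathbf H^{(k)}\mathbf W^{(k)}\quad(0\le k<K),\qquad \mathbf H^{(k)}=\sigma(\mathbf Z^{(k)})\quad(1\le k<K).$$
The training objective is
$$F(\mathbf W)=\frac1{|\mathcal V_{\mathcal L}|}\sum_{v\in\mathcal V_{\mathcal L}}f\big(y_v,\mathbf Z^{(K)}[v,:]\big)+\frac\lambda2\|\mathbf W\|^2,\qquad\lambda\ge0.\tag{1}$$
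The formulation in [3] has $\lambda=0$, and three of its five experiments use $\lambda>0$.

### 2.1 Neighbor Sampling and the Control Variate Estimator

At each layer $k$, every node $v$ independently draws a uniform subset of $\mathcal N_v$ of size $D_v=\min(D,|\mathcal N_v|)$. We put $\widehat{\mathbf P}^{(k)}[v,u]=(|\mathcal N_v|/D_v)\,\mathbf P[v,u]$ on this subset and zero elsewhere.

The receptive field $\mathcal R^{(K)}$ is the minibatch, and $\mathcal R^{(k)}$ consists of $\mathcal R^{(k+1)}$ and the nodes that its members sample at layer $k$. Given stored features $\overline{\mathbf H}^{(k)}$, the CVE replaces the exact layer by
$$\mathbf Z^{(k+1)}=\Big(\widehat{\mathbf P}^{(k)}\big(\mathbf H^{(k)}-\overline{\mathbf H}^{(k)}\big)+\mathbf P\overline{\mathbf H}^{(k)}\Big)\mathbf W^{(k)}.\tag{2}$$
Since $\overline{\mathbf H}^{(0)}=\mathbf X$, the first layer is always exact.

### 2.2 Adam-type Methods with CVE

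We study the algorithm of [3] with stepsizes $\alpha_t=\alpha t^{-\gamma}$, where $\gamma\in[0,1)$. The elapsed time is $\tau_t=\sum_{i<t}\alpha_i$.

> **Algorithm 1.** Choose $\mathbf W_1$, set $\mathbf M_0=0$, and store the exact features at $\mathbf W_1$. For $t=1,2,\dots$:
>
> 1. Draw a minibatch $\mathcal V_t$ of $B$ labeled nodes uniformly with replacement, and independently draw the neighbor samples.
> 2. Evaluate the minibatch version of (1) using (2). Obtain $\mathbf G_t$ by backpropagation, with $\sigma'(0)=0$ and the stored features held constant.
> 3. Set $\mathbf M_t=\beta_1\mathbf M_{t-1}+(1-\beta_1)\mathbf G_t$ and $\mathbf W_{t+1}=\mathbf W_t-\alpha_t\mathbf Q_t\odot\mathbf M_t$, where $\mathbf Q_t=1/\sqrt{\mathbf V_t}$.
> 4. For $v\in\mathcal R^{(k)}$, replace row $v$ of $\overline{\mathbf H}^{(k)}$ by the row computed in step 2.

The initial stored features in [3] omit the activation. Our proofs cover that choice as well. We denote by $\zeta_t$ all the draws in step 1. The $\zeta_t$ are i.i.d. and take finitely many values.

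**Table 1.** The optimizers. Here $\nu>0$ and $\beta_2\in(0,1)$. The floor $\nu^2$ is the one suggested in [3].

| Optimizer | $\beta_1$ | $\mathbf V_t$ |
|---|---|---|
| SGD | $0$ | $1$ |
| Heavy-Ball SGD | in $(0,1)$ | $1$ |
| AMSGrad | in $[0,1)$ | $\max(\mathbf V_{t-1},\hat{\mathbf V}_t)$, with $\hat{\mathbf V}_t=\beta_2\hat{\mathbf V}_{t-1}+(1-\beta_2)\mathbf G_t^2$ and $\mathbf V_0=\hat{\mathbf V}_0=\nu^2$ |
| AdaGrad | in $[0,1)$ | $\nu^2+\frac1t\sum_{i\le t}\mathbf G_i^2$ |

Taking $\nu=1$ in the first two rows, we always have
$$\nu^2\le\mathbf V_t\le\nu^2+\max_{i\le t}\mathbf G_i^2.\tag{3}$$

## 3 Related Works

The closest results are the rates in [2, 3]. Other provably convergent methods with stored features, such as the doubly variance-reduced scheme of [6] and LMC [7], are also analyzed under smoothness. Our example is nonsmooth and does not contradict these results.

For nonsmooth losses, the differential inclusion method [8] gives convergence of SGD [4, 5] and of Adam-type methods [9]. These results require the mean stochastic gradient to approximate a generalized gradient, which is the property that the CVE turns out to lack. Backpropagation can itself create artificial stationary points, but ordinary SGD avoids them for generic initializations and stepsizes [10]. In the recent minibatch counterexample of [11], the iterates fail to converge, yet all their limit points are stationary.

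GCN training is also a compositional problem. In the nonsmooth method of [12], each outer function has a single-valued derivative in its inner argument. The method of [13] allows a kink there, but evaluates the outer subgradient at an estimate formed before the current sample is drawn. The CVE uses the current sample for both purposes. Theorem 1 shows that this reuse can prevent convergence even when the estimation error vanishes. We know of no earlier result of this kind for the CVE.

Two ideas in our construction come from elsewhere. Rare large gradients opposed to frequent small ones appear in the counterexample to Adam in [14], although that example does not affect SGD or AMSGrad. The conversion of skewed mean-zero noise into drift by dry friction is known in physics [15].

## 4 Convergence and Non-Convergence Results

### 4.1 Assumptions

**Assumption 1.** Each $f(y,\cdot)$ is continuously differentiable and definable in a fixed o-minimal structure.

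The squared, logistic and softmax cross-entropy losses all qualify.

We call the value used for $\sigma'$ at a unit its *gate*. Let $\mathcal D(\mathbf W)$ be the convex hull of the outputs of exact full-batch backpropagation, where the gate of a unit with preactivation $x$ may be any element of $\partial\sigma(x)$. A point is *stationary* if $0\in\mathcal D(\mathbf W)$.

Under Assumption 1, $\mathcal D$ is a definable conservative field for $F$. We use the following facts from [5, Sections 2 and 3, and Theorem 5].

- **(F1)** $\mathcal D$ has a closed graph and nonempty compact convex values, and it contains the Clarke subdifferential of $F$.
- **(F2)** Along an absolutely continuous curve, for almost every $\tau$, we have $\frac{d}{d\tau}F(\mathbf W(\tau))=\langle\mathbf g,\dot{\mathbf W}(\tau)\rangle$ for all $\mathbf g\in\mathcal D(\mathbf W(\tau))$.
- **(F3)** $F$ takes finitely many values at stationary points.

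By (F1), a point that is not stationary in this sense is not Clarke stationary either.

### 4.2 Three or More Layers

**Theorem 1 (Persistent bias).** *Let $K\ge3$ and $D\ge3$, or let $K=3$ and $D=2$. Fix $\lambda\ge0$, $B\ge1$, $\gamma\in[0,1)$, and an optimizer from Table 1 with its parameters. There exist*

- *a graph with three labeled nodes, features $\mathbf X^*$, and a $K$-layer ReLU GCN of width at most two with the logistic loss;*
- *a local minimizer $\mathbf W^*$ of the resulting objective, compact neighborhoods $\mathcal K\subset\mathcal U$ of $\mathbf W^*$, and a compact set $\mathcal T\subset\mathcal U$;*
- *positive constants $S$, $C_0$ and $\alpha_0$,*

*such that the following holds for all $\mathbf X$ in a neighborhood of $\mathbf X^*$, all $\alpha\le\alpha_0$ and all $T\le\infty$.*

*(a) We have $\min_{\mathcal T}F>F(\mathbf W^*)$. One fixed entry of $\mathbf g$ is at most $-1$ for all $\mathbf g\in\mathcal D(\mathbf W)$ and all $\mathbf W$ in a neighborhood of $\mathcal T$.*

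*Moreover, with probability at least*
$$1-C_0\sum_{t\le T}\exp\big(-\alpha_t^{-1/2}/C_0\big),\tag{4}$$
*Algorithm 1 satisfies the following for every $t\le T$.*

*(b) If $\tau_t\ge S$ and $\mathbf W_1,\dots,\mathbf W_t\in\mathcal U$, then $\mathbf W_t\in\mathcal T$.*

*(c) If $\lambda>0$ and $\mathbf W_1\in\mathcal K$, then $\mathbf W_t\in\mathcal U$.*

**Remark 1.** Part (a) also excludes approximate stationarity in the Goldstein sense, because no convex combination of nearby generalized gradients is small. For $\lambda=0$, the theorem says that a run must either leave $\mathcal U$ or stay away from stationarity. We do not prove confinement in that case.

**Remark 2.** Informally, the mechanism is as follows. A sampled preactivation has the form $\hat z=z+\chi\,(w-\bar w)$. Here $\chi\in\{-1,0,1\}$ is a symmetric sampling error, and $\bar w$ is the value that a weight $w$ had when the features were stored.

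The exact value $z$ does not depend on $w$, yet backpropagation returns the derivative $\mathbf 1\{\hat z>0\}\chi$. When $|z|<|w-\bar w|$, its mean is a fixed multiple of $\operatorname{sign}(w-\bar w)$. At an attracting kink both $z$ and $w-\bar w$ are of order $\alpha$, so reducing $\alpha$ does not help. If the noise in $w$ consists of frequent small increases and rare large decreases, the sign is almost never negative.

**Corollary 1.** *In Theorem 1, let $\lambda>0$ and $\mathbf W_1\in\mathcal K$.*

*(i) As in [3], let $\gamma=0$ and $\alpha=\eta/\sqrt T$, and let $\hat t$ be uniform on $\{1,\dots,T\}$. Then for every $\eta>0$,*
$$\liminf_{T\to\infty}\mathbb E\big[\operatorname{dist}(0,\mathcal D(\mathbf W_{\hat t}))^2\big]\ge1.$$

*(ii) Let $\gamma\in(0,1)$. With probability tending to one as $\alpha\to0$, the iterates are bounded and none of their limit points is stationary.*

*Proof.* In (i), the sum in (4) is $T\exp(-\eta^{-1/2}T^{1/4}/C_0)$, which tends to zero. Only $O(\sqrt T)$ indices have $\tau_t<S$, so $\mathbb P(\mathbf W_{\hat t}\in\mathcal T)\to1$. In (ii), the infinite sum in (4) tends to zero by dominated convergence, and on the event of the theorem all limit points lie in $\mathcal T$. Part (a) gives both claims. ∎

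### 4.3 Two Layers

The next result shows that the failure needs both a third layer and neighbor sampling.

**Theorem 2 (Convergence).** *Let Assumption 1 hold, and let $\alpha>0$ and $\gamma\in(0,1)$. Suppose that $K=2$ or that $D\ge\max_v|\mathcal N_v|$. For each optimizer in Table 1, almost surely on the event that the iterates are bounded, $F(\mathbf W_t)$ converges and every limit point of $\{\mathbf W_t\}$ is stationary.*

## 5 Conclusion

For ReLU GCNs, an asymptotically exact forward pass does not give an asymptotically unbiased gradient. CVE-based methods reach stationarity at depth two, but at every greater depth they can be trapped away from it, however small the stepsize. Our instances use features of very different scales, and we have not measured the effect on benchmark graphs. Confinement without weight decay remains open, as do the cases $D=1$, and $D=2$ with $K\ge4$.

## Appendix A Proofs of Lemmas and Theorems

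### A.1 Limit Curves

The two lemmas here are versions of standard stochastic approximation arguments [4, 8].

Place iteration $t$ at time $\tau_t$. Interpolate $\mathbf W_t$ linearly, and hold every other sequence constant on $[\tau_t,\tau_{t+1})$. A *window* of length $S$ is a run restricted to a time interval of that length and shifted to $[0,S]$. Weak limits mean weak-* limits in $L^\infty[0,S]$.

**Lemma 1.** *Consider a sequence of windows with the same $S$, $\gamma$ and optimizer. Suppose that their stepsizes tend to zero, and that $\mathbf W_t$ and $\mathbf G_t$ are uniformly bounded from the start of each run to the end of its window. Along a subsequence, $\mathbf W_t$ converges uniformly, $\mathbf G_t$ weakly, and $\mathbf Q_t$ almost everywhere, to limits that satisfy*
$$\dot{\mathbf W}(\tau)=-\mathbf Q(\tau)\odot\mathbf G(\tau)\quad\text{a.e.}\tag{5}$$
*All but countably many times $\tau_0$ are regular in the following sense. For each $\epsilon>0$, there is a neighborhood of $\tau_0$ on which $\alpha_t/\bar\alpha$ and $\mathbf Q_t/\mathbf Q(\tau_0)$ lie in $[1-\epsilon,1+\epsilon]$ for all late windows. Here $\bar\alpha$ is the window's stepsize at $\tau_0$.*

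*Proof.* By (3), $\mathbf Q_t$ is bounded above and away from zero. The interpolated weights are uniformly Lipschitz, so compactness gives the first two limits.

Since $\tau_t\le t\alpha_t/(1-\gamma)$, we have $1/t\le\alpha_t/((1-\gamma)\tau_t)$. Both $\log\alpha_t$ and the AdaGrad matrix $\mathbf Q_t$ change by $O(1/t)$ per iteration. Away from time zero, their variation over an interval of length $h$ is therefore $O(h)+o(1)$. For the other optimizers, $\mathbf Q_t$ is monotone. Helly's selection theorem now gives $\mathbf Q$, and its continuity points in $(0,S)$ are regular.

Finally,
$$\mathbf M_t-\mathbf G_t=-\frac{\beta_1}{1-\beta_1}(\mathbf M_t-\mathbf M_{t-1}).\tag{6}$$
Summation by parts shows that $\mathbf M_t$ and $\mathbf G_t$ have the same weak limit. Passing to the limit in $\dot{\mathbf W}=-\mathbf Q_t\odot\mathbf M_t$ gives (5). ∎

Call a node *relevant* if it belongs to $\mathcal R^{(1)}$ with positive probability. It is *refreshed* at the iterations when it does.

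**Lemma 2.** *Let $\xi_i$ be uniformly bounded martingale differences. There is a constant $C_0$ such that, for every $t$, each of the following fails with probability at most $C_0\exp(-\alpha_t^{-1/2}/C_0)$:*

*(i) Every relevant node is refreshed during iterations $t,\dots,t+\lceil\alpha_t^{-1/2}\rceil$.*

*(ii) We have $\big\|\sum_{i=t}^{t'-1}\alpha_i\xi_i\big\|\le\alpha_t^{1/4}$ whenever $\tau_t\le\tau_{t'}\le\tau_t+1$.*

*Proof.* Each relevant node is refreshed with a fixed positive probability, independently across iterations. This gives (i). Part (ii) is the maximal Azuma–Hoeffding inequality with $\sum_{i=t}^{t'-1}\alpha_i^2\le\alpha_t$. ∎

In the setting of Lemma 1, (ii) makes $\xi_i$ converge weakly to zero. Under (i), the time between refreshes tends to zero. Since the first layer is exact, the relevant rows of $\overline{\mathbf H}^{(1)}$ then differ from their current exact values by $o(1)$, uniformly on compact subsets of $(0,S]$.

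### A.2 Proof of Theorem 1

We build the instance, establish three lemmas about it, and then prove the theorem.

**Parameters.** Put $\rho=1/(200D)$. We first choose a large $\kappa$, as required by Lemma 3. From then on, $C$ and the constants in $O(\cdot)$ depend only on $K,D,B,\lambda,\kappa$ and the optimizer.

We then choose, in this order, a small $\epsilon$, a small $\delta\le\epsilon$, large integers $n$ and $m$, and a large $L$. Among other requirements stated below, they satisfy
$$n\ge D,\qquad n^3\beta_1^n\le\delta,\qquad m\ge\max(n,1/\epsilon),\qquad n^2L^{-1/2}\le\delta.$$

**The graph.** There are three components $\mathcal G_0,\mathcal G_+,\mathcal G_-$. Component $\mathcal G_i$ contains a path with $K-2$ edges from a labeled node $\ell_i$ to a *center* $v_i$. We attach extra leaves to the centers so that $|\mathcal N_{v_0}|=2D$ and $|\mathcal N_{v_\pm}|=2n^2$. Let $u_0$ be the neighbor of $v_0$ on its path.

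The label is $-1$ at $\ell_0$ and $+1$ at $\ell_\pm$. The loss is $f(y,o)=\varphi(yo)$ with $\varphi(x)=\log(1+e^{-x})$.

The matrix $\mathbf P$ is invertible. To see this, take a vector whose sum over every $\mathcal N_v$ is zero, with value $x$ at a center that has $j\ge2$ extra leaves. Its value on these leaves is $-x$. Along the path, its values repeat the pattern $x,(j-1)x,-jx$. The equation at $\ell_i$ forces the next term of the pattern to vanish, so $x=0$.

We may therefore prescribe row $v$ of $\mathbf P\mathbf X^*$ to be $\kappa\sqrt{|\mathcal N_v|/2}\;\mathbf x_v$, for any $\mathbf x_v\in\mathbb R^2$. We divide all hidden quantities at $v$ by $\kappa\sqrt{|\mathcal N_v|/2}$. By homogeneity of $\sigma$, multiplication by $\mathbf P$ becomes averaging over $\mathcal N_v$, and multiplication by $\widehat{\mathbf P}^{(k)}$ becomes averaging over the sample.

**The features and weights.** All path nodes have first coordinate $1$. The remaining values are as follows.

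- In $\mathcal G_0$, the extra leaves have $\mathbf x_v=(-1/(D-1),0)$. The second coordinate is $L$ at $u_0$, $-L$ at $v_0$, and zero on the rest of the path. When $K\ge4$, we alter it at $\ell_0$ as described below.
- In each of $\mathcal G_\pm$, exactly $n^2$ extra leaves have $\mathbf x_v=(-2\rho,0)$, and all other nodes have first coordinate $1$.
- In $\mathcal G_+$, these other nodes have second coordinate $L^2$.
- In $\mathcal G_-$, they have second coordinate zero, except for one extra leaf $v^\dagger$, where it is $-(2/\pi-1)n^2L^2$. Here $\pi$ denotes $\frac12\,3^{3-K}$.

The weights are
$$\mathbf W^{(0)}=\begin{pmatrix}s&-r\\ w&w'\end{pmatrix},\qquad\mathbf W^{(1)}=\begin{pmatrix}a\\-b\end{pmatrix},\qquad\mathbf W^{(k)}=c_k\quad(2\le k<K).$$
Write $\theta=(s,r,a,b,c_2,\dots,c_{K-1})$ and $c=\prod_kc_k$. Lemma 3 supplies a point $\theta^*$ with positive entries and $as=br$. We set
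$$\mathbf W^*=(\theta^*,0,0),\qquad\mathcal U=\big\{(\theta,w,w'):\ \|\theta-\theta^*\|\le\epsilon,\ \ |w|,|w'|\le L^{-5/2}\big\}.$$

On $\mathcal U$, the product of any second coordinate with $w$ or $w'$ is $O(\delta)$. Hence a node with $\mathbf x_v=(1,x)$ has first-layer feature $(s+xw,0)$, and a node with $\mathbf x_v=(-x,0)$ has feature $(0,xr)$. The second-layer preactivation of $v_0$ is
$$z=(as-br)/D.$$

Every other preactivation that affects $F$ is nonzero on $\mathcal U$, and those above the first layer are positive. The output at $\ell_i$ is thus $\kappa c$ times a weighted average of the second-layer features on its path. All weights in this average are positive, and the center has weight $\pi$.

For $K=3$, the output at $\ell_0=u_0$ does not depend on $w$. For $K\ge4$, we give $\ell_0$ the second coordinate, of size $O(L)$, that cancels this dependence. This does not change $z$. The three outputs are then
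$$o_0=\kappa c\big[(1-\pi)as+\pi\sigma(z)\big],\qquad o_\pm=\kappa c\big[(1-\tfrac\pi2)\,a(s\pm L^2w)-\pi\rho\,br\big].\tag{7}$$

Let $\mathbf g(\mathbf W,p)$ be the output of exact backpropagation with second-layer gate $p$ at $v_0$. It is continuous, and
$$\mathbf g(\mathbf W,p)=\mathbf g(\mathbf W,0)+p\mu\nabla z,\qquad\mu=\tfrac13\pi\kappa c\,|\varphi'(-o_0)|.$$
Near $\mathcal U$ we have $\mathcal D(\mathbf W)=\{\mathbf g(\mathbf W,p):p\in\partial\sigma(z)\}$. Subscripts $\theta,w,w'$ select components, and a star denotes evaluation at $\mathbf W^*$. Finally, let $\Phi(\theta)=F(\theta,0,0)$. By (7), $\Phi$ does not depend on $n$ or $L$.

**Lemma 3.** *For large $\kappa$, we can choose $\theta^*$ so that the following hold for small $\epsilon$.*

*(i) We have $\mathbf g_\theta(\mathbf W^*,p)=(p-p^*)\mu^*\nabla z^*$, with $0<p^*\le1/50$.*

*(ii) The point $\theta^*$ minimizes $\Phi$ on the ball $\|\theta-\theta^*\|\le\epsilon$. If $\lambda>0$, it is the only minimizer there, and the only point there at which $\mathbf g_\theta((\theta,0,0),p)=0$ for some $p\in\partial\sigma(z)$.*

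*(iii) On $\mathcal U$, we have $g_w=Jw$ with $L^4/C\le J\le CL^4$. Also $g_{w'}=\lambda w'$, and $\mathbf g_\theta(\mathbf W,p)=\mathbf g_\theta((\theta,0,0),p)+O(\delta)$.*

*Proof.* Consider positive $\theta$ on the surface $z=0$, and put $Y=\kappa cas$. Then $\Phi=\psi(Y)+\frac\lambda2\|\theta\|^2$, where
$$\psi(Y)=\tfrac13\varphi\big(-(1-\pi)Y\big)+\tfrac23\varphi\big((1-\tfrac\pi2-\pi\rho)Y\big).$$
This function is coercive, with $\psi''>0$ and $\psi'(0)=(2\pi\rho-1)/6<0$. It therefore has a minimizer $Y_0>0$. By the AM–GM inequality,
$$\|\theta\|^2\ge2as+2as+\sum_kc_k^2\ge K(2Y/\kappa)^{2/K}.$$
Equality holds exactly on the *balanced curve* $s=r=a=b=c_k/\sqrt2$. For large $\kappa$, the function
$$\Psi(Y)=\psi(Y)+\tfrac{\lambda K}2(2Y/\kappa)^{2/K}$$
has a local minimizer $Y^*$ near $Y_0$ with $\Psi''(Y^*)>0$. Let $\theta^*$ be the balanced point with $Y=Y^*$. It locally minimizes $\Phi$ on the surface, so $\mathbf g_\theta(\mathbf W^*,0)$ is a multiple of $\nabla z^*$.

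Reading off the $b$-component gives the identity in (i), with
$$p^*=D\,\frac{3\lambda/(\pi\kappa c^*)+2\rho|\varphi'(o_+^*)|}{|\varphi'(-o_0^*)|}\le2D\Big(\frac{3\lambda}{\pi\kappa c^*}+\rho\Big).$$
Since $\kappa c^*=\kappa^{2/K}(2Y^*)^{1-2/K}\to\infty$, we obtain $0<p^*\le1/50$ for large $\kappa$.

By (i), near $\theta^*$ the derivative $\partial_b\Phi$ is negative where $z>0$ and positive where $z<0$. Such points are not stationary, and moving $b$ to $as/r$ strictly decreases $\Phi$. This proves the minimality in (ii), which is strict when $\lambda>0$.

Now let $\lambda>0$ and take a stationary point on the surface. The rescalings $(xs,a/x)$, $(xr,b/x)$ and $(xa,xb,c_k/x)$ preserve both the surface and $Y$. Differentiating at $x=1$ gives $s=a$, $r=b$ and $c_k^2=a^2+b^2$. The point is thus balanced and satisfies $\Psi'(Y)=0$, so it equals $\theta^*$.

For (iii), equation (7) gives
$$g_w=\tfrac13\kappa c(1-\tfrac\pi2)aL^2\big[\varphi'(o_+)-\varphi'(o_-)\big]+\lambda w,\qquad o_+-o_-=\kappa c(2-\pi)aL^2w.$$
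The bounds on $J$ follow from the mean value theorem. The other two claims follow from (7) and $L^2|w|\le\delta$. ∎

**The sampled gradient.** Path nodes other than the centers have $|\mathcal N_v|\le D$. The only neighbor samples that affect $\mathbf G_t$ are therefore those of the centers in $\widehat{\mathbf P}^{(1)}$, and the stored features of higher layers cancel in (2).

While a run stays in $\mathcal U$ and $\mathbf X$ is close to $\mathbf X^*$, all current and stored first-layer features are $O(1)$. Together with (3), this gives
$$\|\mathbf G_{t,\theta}\|+|G_{t,w'}|\le C,\quad|G_{t,w}|\le Cn^2L^2,\quad\frac1C\le\mathbf Q_{t,\theta}\le C,\quad Q_{t,w}\ge\frac1{Cn^2L^2}.\tag{8}$$

Let $\widehat{\mathcal N}_t$ be the sample of $v_0$ in $\widehat{\mathbf P}^{(1)}$, let $\hat z_t$ be its sampled preactivation, and let $\Gamma_t=\mathbf 1\{\hat z_t>0\}$. Let $\omega_t$ be three times the fraction of the minibatch equal to $\ell_0$, and put
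$$\chi_t=\mathbf 1\{u_0\in\widehat{\mathcal N}_t\}-\mathbf 1\{v_0\in\widehat{\mathcal N}_t\},\qquad\iota_t=\mathbf 1\{u_0\in\widehat{\mathcal N}_t\}+\mathbf 1\{v_0\in\widehat{\mathcal N}_t\}-1.$$
Then $\mathbb E\omega_t=1$, while $\chi_t$ and $\iota_t$ have mean zero and are independent of $\omega_t$. We have $\mathbb P(\chi_t=1)=D/(4D-2)>1/4$, and $\chi_t=1$ implies $\iota_t=0$.

Let $\hat{\mathbf g}(\mathbf W,\zeta)$ be the sampled gradient for $\mathbf X^*$ with exact forward values and with the gate at $v_0$ set to zero. It is continuous in $\mathbf W$ and has mean $\mathbf g(\mathbf W,0)$. Its $\theta$-part is $O(1)$ and varies by $O(\epsilon)$ over $\mathcal U$.

As $\mathbf X\to\mathbf X^*$ and the error of the stored features tends to zero, differentiating (2) gives
$$\mathbf G_t=\hat{\mathbf g}(\mathbf W_t,\zeta_t)+\omega_t\Gamma_t\,\mu\Big(\nabla z+\iota_t\mathbf d+\chi_t\frac{aL}D\mathbf e_w\Big)+o(1),\qquad\mathbf d=\frac aD\mathbf e_s+\frac b{D(D-1)}\mathbf e_r.\tag{9}$$
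Here the $\mathbf e$'s are coordinate vectors. Each entry of $\nabla z+\iota_t\mathbf d$ is a nonnegative multiple of the same entry of $\nabla z$.

**The good event.** Divide the iterations into consecutive blocks of length $m$. Call iteration $t$ *calm* if

- the preceding $2n$ iterations lie in its block;
- in none of them does $v_-$ sample $v^\dagger$ in $\widehat{\mathbf P}^{(1)}$;
- every node of $\mathcal N_{v_0}$ is refreshed during the last $n$ of them.

Call $t$ *primed* if it is calm, $\ell_+\in\mathcal V_{t-1}$ and $\chi_t=1$. A block is *good* if at most $\delta m$ of its iterations are not calm and its sums satisfy
$$\sum_{t\text{ primed}}\omega_t\ge\frac m{20},\qquad\Big\|\sum_t\big(\hat{\mathbf g}_\theta(\mathbf W^*,\zeta_t)-\mathbf g_\theta(\mathbf W^*,0)\big)\Big\|\le\epsilon m.\tag{10}$$
Otherwise it is *bad*. This classification depends only on the draws in the block, and not on $L$.

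The expected fraction of iterations that are not calm is at most $2n/m+D/n+2D(5/6)^n$. The one-dependent variables $\omega_t\mathbf 1\{\ell_+\in\mathcal V_{t-1},\chi_t=1\}$ have mean at least $1/12$, and deleting $\delta m$ of them lowers their sum by at most $3\delta m$. By Markov's inequality and the law of large numbers, we can choose $n$ and then $m$ so that a block is bad with probability at most $\delta$.

Let $\mathcal E_T$ be the event that both statements of Lemma 2 hold for all $t\le T$, with $\xi_i$ ranging over

- the centered indicators of $\{\zeta_i=\zeta\}$, one for each value $\zeta$;
- the centered indicator that $i$ lies in a bad block.

The last sequence splits into $m$ i.i.d. sequences according to $i$ modulo $m$, so the bound of Lemma 2 applies to it with a larger $C_0$. Hence $\mathbb P(\mathcal E_T)$ is at least (4).

An *admissible curve* is a limit from Lemma 1 for runs with $\alpha\to0$ and $\mathbf X\to\mathbf X^*$. We require each run to stay in $\mathcal U$ until the end of its window, and to satisfy $\mathcal E_T$ for a horizon $T$ that covers the window. After passing to a further subsequence, let $p,\bar\chi,\bar\iota,q$ be the respective weak limits of
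$$\omega_t\Gamma_t,\qquad\omega_t\Gamma_t\chi_t,\qquad\omega_t\Gamma_t\iota_t,\qquad\omega_t\Gamma_t\mathbf 1\{\chi_t\ne1\}.$$

The next lemma is the main step. It shows that on the kink, the gate rarely opens unless $\chi_t=1$.

**Lemma 4.** *On an admissible curve, $q(\tau)\le C\delta$ for almost every $\tau$ with $z(\tau)=0$.*

*Proof.* Let $\tau_0$ be a regular time and a Lebesgue point of $q$, with $z(\tau_0)=0$. We work in a late window, within the neighborhood of $\tau_0$ that Lemma 1 provides for our $\epsilon$. Put $\bar{\mathbf Q}=\mathbf Q(\tau_0)$.

Let $z_t$ be the exact preactivation of $v_0$ for the features $\mathbf X$ of the run. On $\mathcal U$, the first-layer features are linear in $\mathbf W^{(0)}$, with coefficients that converge to those for $\mathbf X^*$. Replacing $\mathbf X$ by $\mathbf X^*$ therefore changes their increments within a block, and those of $z_t$, by $o(\bar\alpha)$. We absorb these errors below.

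*Step 1: the gate at a calm iteration.* Let $t$ be calm. The nodes $u_0$ and $v_0$ are refreshed exactly when $\ell_0$ is in the minibatch. Let $t'\in[t-n,t-1]$ be the last such iteration, and put $\Delta=w_t-w_{t'}$. Write $\mathbf h_v$ and $\bar{\mathbf h}_v$ for the current and stored first-layer features. By (2) and (8),
$$\hat z_t-z_t=\frac1{2D}\sum_{v\in\mathcal N_{v_0}}\big(2\cdot\mathbf 1\{v\in\widehat{\mathcal N}_t\}-1\big)(\mathbf h_v-\bar{\mathbf h}_v)\mathbf W^{(1)}_t=\chi_t\frac{aL}D\Delta+O(n\bar\alpha).\tag{11}$$

For $t-2n\le i<t$, consider the contributions to $G_{i,w}$. That of $\mathcal G_-$ is $o(1)$, because $v^\dagger$ is not sampled. Those of $\mathcal G_0$ and the weight decay are $O(L)$. That of $\mathcal G_+$ is at most $-L^2/C$ if $\ell_+\in\mathcal V_i$, and zero otherwise. Unrolling the momentum and bounding the older terms by (8), we get
$$M_{i,w}\le CL+C\beta_1^nn^2L^2-C^{-1}L^2\,\mathbf 1\{\ell_+\in\mathcal V_i\},\qquad t-n\le i<t.$$
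Summing the updates from $t'$ to $t-1$ gives
$$\Delta\ge\bar\alpha\bar Q_wL^2\big(C^{-1}\mathbf 1\{\ell_+\in\mathcal V_{t-1}\}-C\delta\big).$$
Set $\Lambda=\bar\alpha\bar Q_wL^3/C_1$, where $C_1$ is a sufficiently large constant of the same kind as $C$. For small $\delta$,
$$\frac{aL}D\Delta\ge\Lambda\Big(4\cdot\mathbf 1\{\ell_+\in\mathcal V_{t-1}\}-\frac14\Big).$$
By (8), $\Lambda\ge\bar\alpha L/(Cn^2)$. We take $L$ so large that $m\bar\alpha\le\delta\Lambda$. The remainder in (11) is then at most $\Lambda/4$, and therefore
$$t\text{ primed and }z_t\ge-3\Lambda\ \Longrightarrow\ \Gamma_t=1,\tag{12}$$
$$t\text{ calm},\ \chi_t\ne1\text{ and }z_t\le-\Lambda/2\ \Longrightarrow\ \Gamma_t=0.\tag{13}$$

*Step 2: the drift over a block.* Let $z_{\rm in}$ and $z_{\rm out}$ be the values of $z_t$ before and after a block. Within the block, $z_t$ moves by at most $Cm\bar\alpha\le\Lambda/2$. By (6), regularity and $m\ge1/\epsilon$,
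$$z_{\rm out}-z_{\rm in}=-\bar\alpha\Big\langle\nabla z^*,\bar{\mathbf Q}_\theta\odot\sum_t\mathbf G_{t,\theta}\Big\rangle+O(\epsilon m\bar\alpha).$$
If the block is good, then (9), (10) and Lemma 3(i) give
$$\sum_t\mathbf G_{t,\theta}=-mp^*\mu^*\nabla z^*+\mu^*\sum_t\omega_t\Gamma_t(\nabla z^*+\iota_t\mathbf d^*)+O(\epsilon m).$$
Every term of the last sum has a nonnegative inner product with $\bar{\mathbf Q}_\theta\odot\nabla z^*$.

Suppose also that $z_{\rm in}\ge-2\Lambda$. By (12), every primed iteration of the block has $\Gamma_t=1$, and it has $\iota_t=0$. Hence
$$z_{\rm out}-z_{\rm in}\le-m\bar\alpha\Big[\mu^*\big\langle\nabla z^*,\bar{\mathbf Q}_\theta\odot\nabla z^*\big\rangle\Big(\frac1{20}-\frac1{50}\Big)-C\epsilon\Big]\le-\frac{m\bar\alpha}C.\tag{14}$$

*Step 3: the time spent above $-\Lambda$.* Let $\phi$ vanish on $(-\infty,-2\Lambda]$, with $\phi'$ increasing linearly from $0$ to $1$ on $[-2\Lambda,-\Lambda]$ and equal to $1$ afterwards. Then $|\phi-\sigma|\le2\Lambda$, and for every block
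$$\phi(z_{\rm out})-\phi(z_{\rm in})\le\phi'(z_{\rm in})(z_{\rm out}-z_{\rm in})+\frac{(Cm\bar\alpha)^2}{2\Lambda}.$$
The last term is at most $C\delta m\bar\alpha$. Using (14) on good blocks, we obtain
$$m\bar\alpha\,\mathbf 1\{z_{\rm in}\ge-\Lambda\}\le C_2\big[\phi(z_{\rm in})-\phi(z_{\rm out})\big]+Cm\bar\alpha\,(\mathbf 1_{\rm bad}+\delta),$$
with the same constant $C_2$ for all blocks. On the other hand, (13) gives
$$\sum_{t\in\text{block}}\alpha_t\omega_t\Gamma_t\mathbf 1\{\chi_t\ne1\}\le6m\bar\alpha\big(\mathbf 1\{z_{\rm in}\ge-\Lambda\}+\mathbf 1_{\rm bad}+\delta\big).$$

Combine these bounds and sum over the complete blocks in $[\tau_0,\tau_0+h]$, for small $h>0$. In the limit, $\Lambda\to0$ and bad blocks occupy at most a fraction $\delta$ of the time. Thus
$$\int_{\tau_0}^{\tau_0+h}q\le6C_2\big[\sigma(z(\tau_0))-\sigma(z(\tau_0+h))\big]+C\delta h\le C\delta h.$$
Dividing by $h$ and letting $h\to0$ proves the lemma. ∎

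**Lemma 5.** *Almost everywhere on an admissible curve, $p\in\partial\sigma(z)$ and*
$$\mathbf G_\theta=\mathbf g_\theta(\mathbf W,p)+O(\delta),\qquad G_w=Jw+\frac{\mu aL}D\bar\chi,\qquad G_{w'}=\lambda w'.$$
*Moreover, $|\bar\chi|\le1$, and $\bar\chi\ge p-C\delta$ where $z=0$.*

*Proof.* By the definition of $\mathcal E_T$, every function of $\zeta_t$ converges weakly to its mean. Since $\mathbf W_t$ converges uniformly, (9) yields
$$\mathbf G=\mathbf g(\mathbf W,p)+\mu\bar\iota\,\mathbf d+\frac{\mu aL}D\bar\chi\,\mathbf e_w.$$
The definitions give $|\bar\chi|\le p\le1$, $|\bar\iota|\le q$ and $\bar\chi\ge p-2q$.

Near a positive time with $z\ne0$, the gate $\Gamma_t$ equals $\mathbf 1\{z>0\}$ in all late windows. There $p=\mathbf 1\{z>0\}$ and $\bar\iota=0$. Where $z=0$, we apply Lemma 4. Lemma 3(iii) identifies the $w$- and $w'$-components. ∎

*Proof of Theorem 1.* On an admissible curve, put $R=\langle\nabla z^*,\mathbf Q_\theta\odot\nabla z^*\rangle\ge1/C$. Equation (5) and Lemmas 3 and 5 give
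$$\dot z=-\mu^*R\,(p-p^*)+O(\epsilon).$$
We choose $\epsilon$ so that the error is at most $\mu^*Rp^*/2$. Then $|z|$ decreases at rate at least $1/C$ while it is nonzero, so $z=0$ from time $C$ onward.

From that time, $\dot z=0$ forces $p\ge p^*/2$, and hence $\bar\chi\ge p^*/4$ for small $\delta$. It follows that $G_w\ge Jw+L/C$. Since $0<J\le CL^4$, there is $w_0=L^{-3}/C$ such that $G_w\ge L/C$ whenever $w\ge-2w_0$. At such times, (8) gives $\dot w\le-1/(Cn^2L)$. Consequently there is $S>0$ such that
$$w(S)\le-2w_0\quad\text{on every admissible curve of length }S.\tag{15}$$
We define $\mathcal T=\mathcal U\cap\{w\le-w_0\}$.

*Part (a).* Let $\mathbf X=\mathbf X^*$ and $\mathbf W\in\mathcal T$. For large $L$, Lemma 3 gives
$$g_w\le-L/C\le-2,\qquad F(\mathbf W)\ge F(\mathbf W^*)+L^4w_0^2/C.$$
The nonzero preactivations keep their signs under small changes of $(\mathbf W,\mathbf X)$. Both $F$ and $\mathbf g(\mathbf W,p)$ are therefore continuous in $(\mathbf W,\mathbf X)$ there, uniformly in $p\in[0,1]$. This proves (a).

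*Part (b).* We claim that (b) holds on $\mathcal E_T$ once $\alpha$ and $\|\mathbf X-\mathbf X^*\|$ are small. If not, there are runs with $\alpha\to0$ and $\mathbf X\to\mathbf X^*$, each satisfying its good event and violating (b) at some index $t$. The windows $[\tau_t-S,\tau_t]$ produce an admissible curve with $w(S)\ge-w_0$. This contradicts (15).

*Part (c).* For $\lambda=0$, take $\mathcal K=\mathcal U$. For $\lambda>0$, Lemma 3(ii) shows that $h_0=\min_{\|\theta-\theta^*\|=\epsilon}\Phi(\theta)-\Phi(\theta^*)$ is positive. Define
$$N(\mathbf W)=\max\Big\{\frac{\Phi(\theta)-\Phi(\theta^*)}{h_0},\ L^{5/2}|w|,\ L^{5/2}|w'|\Big\},\qquad\mathcal K=\mathcal U\cap\{N\le\tfrac12\}.$$
Then $N\ge1$ on the boundary of $\mathcal U$. We check that on an admissible curve, each of the three terms strictly decreases whenever it is at least $1/4$.

For the first term, put $\mathbf v=\mathbf g_\theta((\theta,0,0),p)$. Since $\dot z=0$ almost everywhere on $\{z=0\}$,
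$$\tfrac d{d\tau}\Phi(\theta)=\langle\mathbf v,\dot\theta\rangle\le-\|\mathbf v\|\big(\|\mathbf v\|/C-C\delta\big).$$
By Lemma 3(ii) and compactness, $\|\mathbf v\|$ has a positive lower bound where $\Phi-\Phi(\theta^*)\ge h_0/4$. This bound depends on $\epsilon$ but not on $\delta,n,m,L$, so the derivative is negative for small $\delta$.

For the second term, $|w|\ge L^{-5/2}/4$ gives $|Jw|\ge L^{3/2}/C$. For large $L$, this dominates the other term of $G_w$, which is $O(L)$. For the third, $\dot w'=-\lambda Q_{w'}w'$.

Suppose now that (c) fails on the good event for a sequence of runs with $\alpha\to0$ and $\mathbf X\to\mathbf X^*$. In each run, take the last time at which $N=1/2$ before the interpolated path first reaches the boundary of $\mathcal U$. The paths have bounded speed and $N$ is Lipschitz. This time therefore starts a window of fixed positive length on which the path stays in $\mathcal U$ and $N\ge1/2$.

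The resulting admissible curve starts at $N=1/2$ and never goes below that level, which contradicts the strict decrease. Thus (b) and (c) hold on $\mathcal E_T$, whose probability is at least (4). ∎

### A.3 Proof of Theorem 2

Let $\widetilde{\mathbf G}_t$ be the gradient that step 2 would return if the stored features were exact at $\mathbf W_t$. Its forward values and gates are exact, and it is affine in the minibatch weights and in each $\widehat{\mathbf P}^{(k)}$. By independence, its conditional mean $\bar{\mathbf g}_t$ given the past belongs to $\mathcal D(\mathbf W_t)$.

For each integer $j$, apply Lemma 2 to $\xi_t=(\widetilde{\mathbf G}_t-\bar{\mathbf g}_t)\mathbf 1\{\|\mathbf W_t\|\le j\}$. Since $\gamma>0$, the Borel–Cantelli lemma shows that almost surely, for each $j$, both statements hold for all large $t$. Fix such a run with bounded iterates.

If $D\ge\max_v|\mathcal N_v|$, then $\mathbf G_t=\widetilde{\mathbf G}_t$. If $K=2$, the stored first-layer features and the $\mathbf G_t$ are bounded, and the error of the relevant stored rows tends to zero. All gates belong to the exact first layer, and $\nabla f$ is continuous. In both cases $\mathbf G_t-\widetilde{\mathbf G}_t\to0$.

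Now take windows whose starting times tend to infinity, and apply Lemma 1. The limit $\mathbf G$ is also the weak limit of $\bar{\mathbf g}_t$. Near any time $\tau$, these vectors eventually lie in an arbitrarily small neighborhood of the convex set $\mathcal D(\mathbf W(\tau))$, by (F1). Hence $\mathbf G(\tau)\in\mathcal D(\mathbf W(\tau))$ at Lebesgue points, and (F2) gives
$$\tfrac d{d\tau}F(\mathbf W(\tau))=-\langle\mathbf G(\tau),\mathbf Q(\tau)\odot\mathbf G(\tau)\rangle\quad\text{a.e.}$$
In particular, $F$ immediately decreases along a limit curve that starts at a nonstationary point.

Suppose that $\liminf F(\mathbf W_t)<\limsup F(\mathbf W_t)$. By (F3), some level $y$ strictly between them contains no stationary point. Infinitely many upcrossings from $y$ to a fixed higher level give windows of fixed length that start at $F=y$ and satisfy $F\ge y$. Their limit contradicts the decrease just proved, so $F(\mathbf W_t)$ converges. Every limit point then starts a limit curve on which $F$ is constant, and must be stationary. ∎
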